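# Structured Reactive Programs without a Prescribed Delay Bound: The Number of Variables Is Inapproximable and, for LTL, Triply Exponential in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-automata algorithms for synthesizing structured reactive programs take a set of Boolean variables as part of their input. Brütsch extended these algorithms to programs with bounded delay between input and output, and asked how to estimate the number of variables that a specification requires.

We study this question when the program may choose its own delay bound. We show that no algorithm approximates the least number of variables within any function of that number. For every $N$, no algorithm separates the LTL specifications that need one variable from those that need more than $N$, even among specifications that are realizable without delay. We also determine the worst case. For LTL formulas that are realizable with some delay, triply exponentially many variables, in the number of distinct subformulas, are always sufficient and sometimes necessary. Both lower bounds also apply to programs with unbounded delay.

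## 1 Introduction

A synthesis algorithm turns a specification of input/output behavior into an implementation, which is usually a finite-state machine. Madhusudan [13] proposed to synthesize *structured programs* instead. He showed that the correct programs over a given set of Boolean variables form a regular tree language. Gerstacker, Klein and Finkbeiner [7] later developed a constraint-based procedure for the same programming language.

Brütsch [2] gave a direct construction using deterministic tree automata. He also allowed programs to read ahead of their output or to write ahead of their input. Given an $\omega$-regular specification, a set of variables and a bound $k$ on this *delay*, his algorithm decides whether a correct program exists. Its cost is doubly exponential in the number of variables, and he named the estimation of that number as a major open problem.

The number of variables is a subtler resource than the number of states, because the control flow can store an arbitrary finite amount of information. The theorem of Böhm and Jacopini [1] uses auxiliary variables to give a flowchart a structured form, and they cannot be avoided in general [12, 4]. For LTL specifications that are realizable without delay, exponentially many variables suffice by a result of Rosner [17]. The journal version [3] of Brütsch's paper gives an almost matching lower bound by a tree-width argument.

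Without a restriction on variables, one need not prescribe a delay bound. Holtmann, Kaiser and Thomas [8] showed that it is decidable whether an $\omega$-regular specification can be realized with some delay. Klein and Zimmermann [10, 11] determined how much lookahead is needed, and Winter and Zimmermann [19] studied the corresponding finite-state strategies. It is therefore natural to ask for the least number of variables over all correct programs with bounded delay, whatever their bound.

Our main result is that this number cannot be estimated. There is no function $f$ and no algorithm that returns, for every realizable LTL specification needing $n$ variables, a number between $n$ and $f(n)$. This holds even if the specification is promised to be realizable without delay.

Such a gap has to withstand programs with many spare variables, which can pass information between different parts of their code. We use a stack task that one variable can handle, but that forces every program with $N$ variables to forget almost everything at prescribed moments. The environment then changes the lengths of the intervals between these moments without the program noticing. This exposes any false computation history that the program writes.

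Our second result concerns estimates that depend only on the size of the specification. If an LTL formula is realizable with some delay, then triply exponentially many variables suffice, and this is optimal. The exponential upper bound thus depends on the delay being fixed. The proof builds on a prediction game from [10, 11]. A long lookahead alone does not force many variables, since a program can read a long prefix with nested conditionals. We make the lookahead permanent and show that the control flow then cannot hold the buffer.

## 2 Structured Programs and Their Snapshots

We use the language of [2]. Programs over a finite set of Boolean variables are given by

$$p ::= b := e \;\mid\; \texttt{input } b \;\mid\; \texttt{output } b \;\mid\; p\,;p \;\mid\; \texttt{if } e \texttt{ then } p \texttt{ else } p \;\mid\; \texttt{while } e \texttt{ do } p,$$

where $b$ is a variable and $e$ is a Boolean expression. All variables are initially $0$. An input or output statement transfers one bit. A *subprogram* always means an occurrence in the syntax tree.

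A program *realizes* a specification $R\subseteq(\{0,1\}\times\{0,1\})^\omega$ if, for every infinite input $\alpha$, it reads all of $\alpha$ and writes an infinite output $\beta$ with $(\alpha,\beta)\in R$. It is *$k$-bounded* if the numbers of bits read and written differ by at most $k$ along every computation. It has *bounded delay* if it is $k$-bounded for some $k$. We write $\operatorname{var}(R)$ for the least number of variables of a program with bounded delay that realizes $R$.

LTL formulas have two propositions, the input bit and the output bit. The *size* of a formula is its number of distinct subformulas.

It is convenient to describe specifications over larger alphabets $\Sigma$ and $\Gamma$. In each of our two constructions these alphabets are fixed. Choose a constant $\lambda$ such that each has at most $\lambda-4$ letters, and encode the $i$-th letter by

$$110^i10^{\lambda-3-i}.$$

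A specification over $\Sigma\times\Gamma$ stands for the following binary specification: if the input is a sequence of code words, then so is the output, and the decoded pair is permitted. The factor $11$ marks the beginnings of code words. Hence an LTL formula over letters translates into one over bits with a constant-factor increase in size.

Fix a program $p$ with at most $n$ variables that realizes such a specification. A *history* is a word $h\in\Sigma^*$. Run $p$ on the code of $h$ until it is about to read a further bit. The *snapshot* $\sigma(h)$ consists of the current input statement, the variable valuation, and the unfinished output code word. The snapshot and the further input determine all further output letters and snapshots. A snapshot *lies in* a subprogram if its input statement does.

The next lemma is a form of the observation behind the signatures of [2] and the tree-width bound of [3].

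**Lemma 1.** *Let $C=2^{n+2\lambda+1}$. For every subprogram $q$ there is a set $S_q$ of at most $C$ snapshots with the following property. If $\sigma(h)$ lies in $q$, $a\in\Sigma$ and $\sigma(ha)\notin S_q$, then $\sigma(h)$ and $\sigma(ha)$ lie in the same immediate subprogram of $q$.*

*Proof.* Suppose that a given subprogram terminates between the snapshots $\sigma(h)$ and $\sigma(ha)$. Then $\sigma(ha)$ is determined by three pieces of data at that moment: the valuation, the unfinished output code word, and the unread part of the code of $a$. This leaves at most $2^{n+2\lambda}$ possibilities.

If $q$ is atomic, let $S_q$ consist of the possibilities for $q$ itself. Then $\sigma(ha)\in S_q$ whenever $\sigma(h)$ lies in $q$. Otherwise, let $S_q$ consist of the possibilities for its at most two immediate subprograms. The claim follows because execution can leave a subprogram only when it terminates. ∎

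Our lower bounds use Lemma 1 by choosing a smallest subprogram in which the environment can keep the computation. This resembles the robber's strategy in the tree-width game [18]. A first application shows that a sliding window cannot be stored in the control flow.

**Lemma 2.** *Let $L\ge1$ and let $h_0$ be a history. For every position after $h_0$, fix two possible input letters, and call the resulting extensions of $h_0$ admissible. Suppose that admissible histories of equal length at least $|h_0|+L$ with equal snapshots always agree in their last $L$ letters. Then $2^L\le 4LC$.*

*Proof.* Suppose that $2^L>4LC$. Call a pair $(q,h)$, with $h$ admissible, *stable* if a uniformly random admissible extension of $h$ by $L$ letters has its snapshot in $q$ with probability at least $1/2$. The pair $(p,h_0)$ is stable. Choose a stable pair $(q,h)$ with $q$ as small as possible.

Extend $h$ by $2L$ random letters. By assumption, each of the last $L$ snapshots equals any given snapshot with probability at most $2^{-L}$. So the probability that one of them belongs to $S_q$ is at most $LC2^{-L}<1/4$.

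By averaging, $h$ has an extension $h'$ by $L$ letters such that $\sigma(h')$ lies in $q$ and the next $L$ snapshots avoid $S_q$ with probability greater than $1/2$. By Lemma 1, $\sigma(h')$ lies in an immediate subprogram $q'$ of $q$, and $(q',h')$ is stable. This contradicts the choice of $q$. ∎

## 3 Inapproximability of the Number of Variables

We reduce from the halting problem for deterministic two-counter machines started with zero counters, which is undecidable [15]. A step of such a machine depends on its state and on which counters are zero. It changes at most one counter by one, and never makes a counter negative.

**Theorem 3.** *Given $N\ge1$ and a two-counter machine $M$, one can compute an LTL formula $\varphi$ with the following properties.*

1. *Some program that reads and writes in strict alternation realizes $\varphi$.*
2. *If $M$ halts, then $\operatorname{var}(\varphi)=1$.*
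3. *If $M$ does not halt, then every program that realizes $\varphi$, with bounded or unbounded delay, has more than $N$ variables.*

**Corollary 4.** *The following statements hold even for LTL formulas that are realizable in strict alternation.*

1. *For no function $f\colon\mathbb N\to\mathbb N$ is there an algorithm that maps each $\varphi$ to a number $v$ with $\operatorname{var}(\varphi)\le v\le f(\operatorname{var}(\varphi))$.*
2. *For no $N\ge1$ is there a computable function $g$ such that every $\varphi$ with $\operatorname{var}(\varphi)=1$ is realized by a $g(\varphi)$-bounded program over $N$ variables.*

*Proof.* In the first case, apply Theorem 3 with $N=\max(1,f(1))$. Then $M$ halts if and only if $v\le N$. In the second case, $M$ halts if and only if $\varphi$ is realized by a $g(\varphi)$-bounded program over $N$ variables, which is decidable by [2, Theorem 1]. ∎

The rest of this section proves Theorem 3. The alphabets below do not depend on $N$ or $M$, so $\lambda$ is an absolute constant. We use the parameters

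$$C=2^{N+2\lambda+1},\qquad r=C+1,\qquad K=C\,2^{C+1},\qquad J=K\cdot K!+1,$$

$$D=C(2J+4),\qquad H=2rD,\qquad \varepsilon=\frac1{768\,C^2K^2},\qquad Z=126+\frac{126}{\varepsilon}.$$

We also fix $L\geq 1$ with $2^L>4LC$.

### Encoding computations by distances

We represent a computation of $M$ by a word with two tracks, whose positions are numbered from $1$. The word carries *rulers* $0,1,\dots,\tau$, with ruler $t$ on track $t\bmod 2$. Ruler $t$ consists of marks at positions

$$x^t_0<x^t_1<\dots<x^t_{2Z},$$

the first of which is flagged. Its *width* is $w_t=x^t_2-x^t_0$.

The widths determine a sequence of states of $M$, starting with the initial state. In step $t$, we regard the first counter as positive if $4\mid w_t$, and the second as positive if $3\mid w_t$. We put $\rho_t=2$ or $1/2$ if this step increments or decrements the first counter. We put $\rho_t=3$ or $1/3$ for the second counter, and $\rho_t=1$ otherwise. Then $a_t=42\rho_t$ is an integer that is at most $126$.

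The word is a *layout* if the following conditions hold.

- Ruler $0$ has its marks at $x^0_i=i+1$.
- For $t<\tau$, we have $x^{t+1}_0=x^t_{2Z-2a_t}$ and $x^{t+1}_{12}=x^t_{2Z}$.
- The sequence of states first reaches the halting state at index $\tau$, and the word ends at $x^\tau_{2Z}$.

Rulers on the same track do not overlap, since $2Z-252>12$. The layouts form a regular language, and a deterministic automaton for it can be computed. The automaton stores the state of $M$, bounded counts of marks, and widths modulo $12$.

Let $x<y<z$ be three consecutive marks of one ruler. We call $(x,z)$ a *positive pair*. We call the pairs $(x,z')$ with $y<z'<z$ and the pairs $(x',z)$ with $x<x'<y$ *negative*. The *length* of a pair is the difference of its entries.

**Lemma 5.** *If $M$ halts, then there is a layout in which no positive pair has the same length as a negative pair. If $M$ does not halt, then every layout has a positive pair $(x^+,x^++W)$ and a negative pair $(x^-,x^-+W)$ such that*

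$$W\le\varepsilon\xi\quad\text{and}\quad|x^+-x^-|\le\varepsilon\xi,\qquad\text{where }\xi=\min(x^+,x^-).$$

*Proof.* Call ruler $t$ *uniform* if $x^t_{i+2}-x^t_i=w_t$ for all $i$. If all rulers are uniform, then $6w_{t+1}=a_tw_t$. By induction,

$$w_t=2\cdot7^t\,2^{c_1}3^{c_2},$$

where $c_1,c_2$ are the counters of $M$ after $t$ steps, and the sequence of states is the true one. In particular, $M$ halts.

Conversely, if $M$ halts, use these widths and space the marks of each ruler equally. The positive pairs of ruler $t$ have length $w_t$. Its negative pairs have lengths strictly between $w_t/2$ and $w_t$. Since $w_{t+1}\ge\frac73w_t$, no length occurs for both kinds.

Now suppose that $M$ does not halt. Let $t+1$ be the first ruler of a given layout that is not uniform, and omit its superscript. Take the least $i$ for which

$$\ell_1=x_{i+2}-x_i\qquad\text{and}\qquad\ell_2=x_{i+3}-x_{i+1}$$

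differ. Since ruler $t$ is uniform, we have $\ell_1=w_{t+1}\le126w_t$ and $x_i\ge(Z-126)w_t$. Hence $\ell_1\le\varepsilon x_i$.

If $\ell_1<\ell_2$, then $(x_i,x_{i+2})$ is positive and $(x_{i+1},x_{i+1}+\ell_1)$ is negative. If $\ell_2<\ell_1$, then $(x_{i+1},x_{i+3})$ is positive and $(x_{i+2}-\ell_2,x_{i+2})$ is negative. In both cases the common length is at most $\ell_1$, and both pairs begin in $[x_i,x_{i+2}]$. ∎

Choose a multiple $Q$ of $K!$ that is at least $2rJ$ and exceeds the number of states of the layout automaton. Number these states from $1$. A *table* is obtained from a layout by replacing each letter $\theta$ with

$$\bullet^{s}\circ^{Q-1-s}\theta,$$

where $s$ is the state of the automaton after that letter. If $(x,x')$ is a positive or negative pair of the layout, then $(Qx,Qx')$ is a pair of the same kind in the table.

### The specification

The input letters are an idle letter $\square$, stack operations $\mathit{push}_0,\mathit{push}_1,\mathit{pop}$, brackets $\langle$ and $\rangle$, and the *final letters* $\mathit{query},\mathit{end}_0,\mathit{end}_1$.

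A finite or infinite word without final letters is *legal* if it meets two conditions. First, its stack operations, started on the empty stack, keep the height between $0$ and $H$. Second, its brackets occur only in factors $\langle\,\square^b\,\rangle$, called *tests*, except that the word may end in an unfinished test. An infinite input is legal if its longest prefix without final letters is legal. Stack contents are written from bottom to top.

The output letters are $\square$, $\mathit{quit}$, $\mathit{alt}$, $\mathit{yes}$, $\mathit{no}$, $0$, $1$, $\mathit{begin}_0$, $\mathit{begin}_1$, $\mathit{stop}$, and the eleven letters used in tables. We call $\mathit{yes}$ and $\mathit{no}$ *answers*. The specification distinguishes three cases according to the first output letter.

If this letter is $\mathit{quit}$, the input must differ from $\square^\omega$.

If it is $\mathit{alt}$, the output letter at every position $t\ge2$ must be $d_{t-1}\oplus d_{t-1-L}$. Here $d_t=1$ if $t\ge1$ and the $t$-th input letter is not $\square$, and $d_t=0$ otherwise.

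In all other cases, either the input is illegal or the following conditions hold.

- **(S1)** If the first final letter is $\mathit{query}$, then the subsequence of letters $0,1$ in the output is the stack content at that letter. Otherwise this subsequence is empty.
- **(S2)** If the first final letter is $\mathit{end}_i$, at position $e$, then the output contains exactly one letter from $\{\mathit{begin}_0,\mathit{begin}_1\}$, namely $\mathit{begin}_i$. It is followed by the reversal of a table $T$ and then by $\mathit{stop}$, and this $\mathit{stop}$ is at position $e$.
- **(S3)** In the situation of (S2), let $1\le j\le C$. Suppose that the $j$-th last test before position $e$ has its closing bracket at $e-x$ and its opening bracket at $e-x'$. If $(x,x')$ is a positive pair of $T$, then the $j$-th last answer before position $e$ exists and is $\mathit{yes}$. If it is a negative pair, that answer exists and is $\mathit{no}$.

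Note that (S2) puts the $x$-th letter of $T$ at position $e-x$. Thus (S3) refers to the table letters that are aligned with the two brackets.

The specification is effectively first-order definable. Tables are described by conditions on prefixes, suffixes and factors of bounded length, because they contain the run of the layout automaton. Positive and negative pairs are described by consecutive marks and their flags. All remaining counting, apart from the stack, is up to fixed thresholds.

The automaton that maintains the bounded stack is counter-free. Indeed, suppose that a positive power of a word $w$ returns a stack to itself. Then $w$ preserves the height. It keeps a bottom part of the stack and replaces the rest by a fixed word, so it acts idempotently, and $w$ itself returns the stack to itself.

Counter-free automata translate effectively into first-order formulas [14], and first-order sentences over $\omega$-words translate effectively into LTL [9, 6]. This gives $\varphi$.

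A Mealy machine can satisfy $\varphi$ by starting with $\mathit{alt}$. Storing its state in variables gives a strictly alternating program. This proves part 1 of Theorem 3.

### One variable suffices if the machine halts

Let $T$ be the table of the layout from the first part of Lemma 5, and let $\mu$ be its length.

With a single variable $b$, a program can write any fixed word. It can read a letter and branch on it, using nested conditionals of depth $\lambda$. It can also run a loop

$$b:=\texttt{true};\ \texttt{while } b \texttt{ do}\ \dots$$

in which each branch of the body finally sets $b$, in order either to repeat or to leave the loop. Let $\mathit{Idle}$ be the program that forever reads one letter and writes $\square$.

For every stack content $u$ we define a loop $P_u$, by downward induction on $|u|$. Its body reads a letter and acts as follows.

- On $\square$, it writes $\square$ and repeats.
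- On a legal $\mathit{push}_i$, it writes $\square$, runs $P_{ui}$ and repeats.
- On a legal $\mathit{pop}$, it writes $\square$ and leaves the loop.
- On $\mathit{query}$, it writes $u$ and runs $\mathit{Idle}$.
- On $\mathit{end}_i$, it writes $\mathit{begin}_i$, the reversal of $T$ and $\mathit{stop}$, and runs $\mathit{Idle}$.
- On an illegal letter or an invalid code word, it runs $\mathit{Idle}$.
- On $\langle$, it writes $\square$, processes the rest of the test and repeats.

Within a test, the program responds to each $\square$ with $\square$. It reads the first $\mu$ letters with nested conditionals and any further letters with an inner loop. At the closing bracket it writes $\mathit{yes}$ if the distance between the brackets is the length of a positive pair of $T$, and $\mathit{no}$ otherwise. In the inner loop, the answer is always $\mathit{no}$. Final letters, illegal letters and invalid code words within a test are treated as in the list. These branches never terminate, so the inner loop needs only one exit.

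The main program first reads $\mu+1$ letters without writing. If one of them is not $\square$, it writes $\mathit{quit}$ and runs $\mathit{Idle}$. Otherwise it runs $P_u$ for the empty stack $u$.

Every completed loop iteration reads as many bits as it writes, so the delay is bounded. Condition (S1) holds by construction. When the program reads $\mathit{end}_i$ at position $e$, it has written $e-\mu-2$ letters, so $\mathit{stop}$ appears at position $e$. This gives (S2). Every test produces exactly one answer, and this answer is correct by the choice of $T$. This gives (S3) and proves part 2.

### Forcing a program to forget

For part 3, suppose that $M$ does not halt and that a program $p$ with at most $N$ variables realizes $\varphi$. On input $\square^\omega$, it completes its first output letter after some history $h_0\in\square^+$. This letter is not $\mathit{quit}$.

Suppose that it is $\mathit{alt}$. Consider extensions of $h_0$ by the letters $\square$ and $\mathit{pop}$. After such a history of length $t$, the outputs for the continuations $\square^\omega$ and $\mathit{pop}\,\square^\omega$ first differ at position $t+2$. So this position is not yet complete, and the snapshot determines where it lies in the further output. Under the continuation $\square^\omega$, the $L$ output letters from that position on are $d_{t+1-L},\dots,d_t$. Hence the snapshot determines the last $L$ input letters. Lemma 2 now contradicts the choice of $L$.

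Thus (S1)–(S3) hold for all legal inputs that extend $h_0$. Let $\mathcal H$ be the set of legal histories without final letters that extend $h_0$. For $h\in\mathcal H$, the snapshot determines two objects.

- *It determines the stack content.* No letter $0$ or $1$ has been written so far, because the input may continue with $\square^\omega$. The further output on $\mathit{query}\,\square^\omega$ therefore spells the whole stack.
- *It determines the table written on the continuation $\mathit{end}_0\,\square^\omega$.* Neither $\mathit{begin}_0$ nor $\mathit{begin}_1$ has been completed so far, because both end letters are still possible.

An *idle slot* is a word $\square^b\mathit{pop}^{2r}$, and a *test slot* is a word $\langle\,\square^b\,\rangle\,\mathit{pop}^{2r}$, where $b\ge0$ is arbitrary.

**Lemma 6.** *There is a history $h_*\in\mathcal H$ with stack height $H$ and no unfinished test such that, for each $j\le D$, the histories consisting of $h_*$ followed by $j$ slots have at most $C$ different snapshots.*

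*Proof.* For $h\in\mathcal H$, let $E(h)$ consist of all $hw\in\mathcal H$ such that the stack of $h$ remains a prefix of the stack throughout $w$. If $h'\in E(h)$, then $E(h')\subseteq E(h)$. We say that $h$ is *trapped* in a subprogram $q$ if $h$ has no unfinished test and the snapshots of all histories in $E(h)$ lie in $q$.

Call a stack content $u$ *free for $q$* if no history in $\mathcal H$ whose stack has prefix $u$ has its snapshot in $S_q$. Snapshots determine stacks. So among any $C+1$ stack contents, none of which is a prefix of another, one is free for $q$. Lemma 1 gives the following observation.

> (∗) If $h\in\mathcal H$ has no unfinished test, its stack is free for $q$, and $\sigma(h)$ lies in $q$, then $h$ is trapped in an immediate subprogram of $q$.

For $j=1,\dots,2D$, choose a history $h_j\in E(h_{j-1})$ of stack height $jr$ and a subprogram $q_j$ in which it is trapped. Make the choice so that the syntax tree of $q_j$ is as small as possible. A choice exists, since $p$ itself is available.

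For $j<2D$, the subprogram $q_{j+1}$ is smaller than $q_j$. Indeed, one of the $2^r>C$ sequences of $r$ pushes leads from $h_j$ to a stack that is free for $q_j$, and (∗) applies there.

Put $h_*=h_{2D}$. Let $1\le i\le D$, and let $g$ consist of $h_*$, then $D-i$ slots, and then the part of one more slot that precedes its pops. Then $g\in E(h_{2i})$, and its stack has height $2ir$. In particular, $\sigma(g)$ lies in $q_{2i}$. We claim that

$$\sigma(g\,\mathit{pop}^{\ell})\in S_{q_{2i}}\quad\text{for some }1\le\ell\le2r.$$

Otherwise all these snapshots lie in $q_{2i}$, by Lemma 1. For $r<\ell\le2r$, extend $g\,\mathit{pop}^\ell$ by pushing the opposite of the bit just popped. The resulting $r=C+1$ histories belong to $E(h_{2i-2})$. Their stacks have height at most $(2i-1)r$, and none is a prefix of another.

One of these histories therefore has a stack that is free for $q_{2i}$. Its snapshot is outside $S_{q_{2i}}$, so it lies in $q_{2i}$ by Lemma 1. By (∗), the history is trapped in $q_{2i}$. Further pushes raise its stack to height $(2i-1)r$ and leave it trapped. Since $q_{2i}$ is smaller than $q_{2i-1}$, this contradicts the choice of $q_{2i-1}$ and proves the claim.

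The snapshot given by the claim determines the stack height, and hence the number of pops that remain in the slot. It therefore determines the snapshot at the end of the slot. So there are at most $|S_{q_{2i}}|\le C$ such snapshots. ∎

### Changing distances unnoticed

The *record* of a history consists of its snapshot and the last $C$ answers written so far, or all answers if there are fewer. A record and the further input determine all later records. By Lemma 6, at most $K=C2^{C+1}$ records occur after $h_*$ and any fixed number $j\le D$ of slots.

**Lemma 7.** *Let $g$ consist of $h_*$ and at most $D-J$ slots, and let $\Delta$ be a positive multiple of $K!$. Then there are two words $v,v'$, each consisting of $J$ idle slots, such that $gv$ and $gv'$ have the same record and*

$$|v|=K^2\Delta+2rJ,\qquad |v'|=|v|+\Delta.$$

*Proof.* We choose the first $K\cdot K!$ slots one after another. For each, consider the $K+1$ versions with $i\Delta/K!$ idle letters, where $0\le i\le K$. Two versions, with indices $i<i'$, lead to the same record. Put the shorter one into $v$, and call $i'-i$ the *step* of this slot. These slots contain at most $K^2\Delta$ idle letters in total. The last slot brings the total to exactly $K^2\Delta$.

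Some step $t\in\{1,\dots,K\}$ occurs at least $K!$ times. To obtain $v'$, use the longer version in exactly $K!/t$ of the slots with step $t$. This adds $\Delta$ letters and preserves the record after every slot. ∎

We call $v$ a *stretchable block for $\Delta$*. If $\Delta\ge Q$, its length is at most $(K^2+1)\Delta$.

The program can still choose among several tables at the end. We prepare a test against each of them. Let $s$ range over the at most $C$ snapshots that occur after $h_*$ and $D$ slots. Each determines a table $T_s$. Applying Lemma 5 to its layout gives numbers $W_s$, $x_s^+$, $x_s^-$ and $\xi_s$. Note that $\varepsilon\xi_s\ge W_s\ge1$.

We choose three intervals with integer endpoints for each $s$, such that all chosen intervals are pairwise disjoint:

- a *test interval* $[z_s-1,\,z_s+W_s]\subseteq[(1-7C\varepsilon)\xi_s,\,\xi_s]$;
- two *stretch intervals* $I_s^+,I_s^-\subseteq[\xi_s/2,\,3\xi_s/4]$, where $I_s^\pm$ has length $(K^2+1)(x_s^\pm-z_s)$.

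Here the length of an interval is the difference of its endpoints.

A greedy choice works if the test intervals are placed first. All intervals for $s'$ lie in $[\xi_{s'}/2,\xi_{s'}]$, so they can obstruct an interval for $s$ only if $\xi_{s'}\le2\xi_s$. An existing interval of length $\ell'$ excludes at most $\ell+\ell'+1$ placements of an interval of length $\ell$.

The test interval for $s$ has length at most $2\varepsilon\xi_s$. It has at least $(7C-2)\varepsilon\xi_s$ placements, of which at most $7(C-1)\varepsilon\xi_s$ are excluded.

For the stretch intervals, put $\gamma=1/(48C)$. Since $0<x_s^\pm-z_s\le8C\varepsilon\xi_s$, their lengths are at most $16CK^2\varepsilon\xi_s=\gamma\xi_s$. The test intervals satisfy this bound as well. Each stretch interval has at least

$$\xi_s/4-2\gamma\xi_s=(12C-2)\gamma\xi_s$$

placements, of which at most $(3C-1)\cdot4\gamma\xi_s$ are excluded. So all intervals can be placed.

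We now build a history $g$ consisting of $h_*$ and $D$ slots. We measure *distances* backwards, with the last letter of $g$ at distance $1$. For each chosen interval $[y,y']$, a block of slots begins at distance $Qy'$.

- For the test interval of $s$, the block is a test slot with its brackets at distances $Q(z_s+W_s)$ and $Qz_s$.
- For $I_s^\pm$, it is a stretchable block for $Q(x_s^\pm-z_s)$.

Each block has length at most $Q(y'-y)$. At least $Q\ge2r$ positions therefore remain before the next block or the end of $g$, and we fill them with one idle slot. This uses at most $C(2J+4)=D$ slots. We insert idle slots directly after $h_*$ to make the number exactly $D$. The lengths of all blocks are known in advance, so their contents can be chosen from left to right by Lemma 7.

Let $s=\sigma(g)$. Obtain $g^+$ from $g$ by stretching the block for $I_s^+$, and obtain $g^-$ by stretching the block for $I_s^-$. Both histories have the same record as $g$. On the continuation $\mathit{end}_0\,\square^\omega$, the program therefore writes the table $T_s$ in both cases. The last $C$ answers before $\mathit{stop}$ are also the same in both cases.

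The test for $s$ is the $j$-th last test in both histories, for the same $j\le C$. The stretched block comes after this test. So in $g^\pm$, the brackets of the test are at distances $Q(x_s^\pm+W_s)$ and $Qx_s^\pm$. These distances form a positive pair of $T_s$ for $g^+$ and a negative pair for $g^-$. By (S3), the $j$-th last answer must be both $\mathit{yes}$ and $\mathit{no}$. This contradiction proves part 3 and completes the proof of Theorem 3. ∎

## 4 Tight Bounds for LTL Specifications

We now turn to bounds in terms of the size of the formula. Write $\exp_3(m)=2^{2^{2^m}}$.

**Theorem 8.**

1. *If an LTL formula $\varphi$ of size $m$ is realized by some program, then $\operatorname{var}(\varphi)\le\exp_3(O(m))$.*
2. *There are LTL formulas $\varphi_m$ of size $O(m)$, each realized by a program with bounded delay, such that for all large $m$ every program realizing $\varphi_m$ has at least $\exp_3(m)$ variables. This includes programs with unbounded delay.*

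### The upper bound

This part follows from known results. Translate $\varphi$ into a deterministic parity automaton $\mathcal A$ of size $2^{2^{O(m)}}$, using the usual Büchi automaton and determinization [16].

If a program realizes $\varphi$, then König's lemma bounds, for each $t$, the number of input bits read before the $t$-th output bit. So the output player wins the delay game for $\mathcal A$ with some delay function. Klein and Zimmermann [10] proved that she then wins with a constant lookahead $k\le2^{|\mathcal A|^{O(1)}}$.

The game with lookahead $k$ is a parity game whose positions consist of a state of $\mathcal A$ and an input buffer. It has a positional winning strategy [5]. A program can store the position in $k+O(\log|\mathcal A|)$ variables and execute the strategy in one loop, using nested conditionals. This proves part 1.

For a prescribed delay bound $k$, the same construction uses $k+2^{O(m)}$ variables. This is the setting in which the exponential bound mentioned in [2] applies.

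### The formulas

Let $m\ge2$ and $V=2^{2^m}$. In a sequence over $\{0,\dots,V-1\}$, a *$y$-pair* consists of two occurrences of $y$ with only smaller numbers between them. Call a sequence *pair-free* if it has no $y$-pair for any $y$.

A longest pair-free sequence has length $2^V-1$. Indeed, the number $V-1$ occurs at most once in a pair-free sequence. Conversely, it can be placed between any two pair-free sequences of smaller numbers.

Klein and Zimmermann [10, 11] force lookahead by asking the system to name a number $y$ for which a $y$-pair will occur. We use their game, including their device of a late challenge. We play it repeatedly on two staggered channels and add a data stream that must be copied.

The input propositions are $\mathit{cell}$, $a$, $\mathit{chal}$, $d$ and, for each channel $i\in\{1,2\}$, $\mathit{req}_i$ and $x_i$. The output propositions are $d'$, $y_1$ and $y_2$. An input is *well formed* if the following conditions hold.

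- It is divided into *cells* of $m$ positions, whose first positions are marked by $\mathit{cell}$.
- On $a$, the successive cells carry the binary addresses $0,1,2,\dots$ modulo $2^m$. A *block* consists of the $2^m$ cells starting at an address $0$.
- Each $\mathit{req}_i$ holds only at beginnings of blocks. The proposition $\mathit{chal}$ holds at most once, and only at the beginning of a cell.

A formula $\mathit{wf}$ of size $O(m)$ expresses these conditions. In particular, the incrementation of addresses is expressed by

$$\mathsf G\big((a\leftrightarrow\mathsf X^ma)\leftrightarrow\neg\mathsf X(a\,\mathsf U\,\mathit{cell})\big).$$

The values of $x_i$ at the beginnings of the cells of a block encode an *input number* below $V$, most significant bit first. The values of $y_i$ encode an *output number* in the same way. Define

$$\begin{aligned}
\mathit{blk}&=\mathit{cell}\land\neg a\land\mathsf X(\neg a\,\mathsf U\,\mathit{cell}),\\
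e_i&=\mathit{cell}\to(x_i\leftrightarrow y_i),\\
\mathit{eq}_i&=e_i\land\mathsf X(e_i\,\mathsf U\,\mathit{blk}),\\
\mathit{less}_i&=\neg\mathit{eq}_i\land\big(e_i\,\mathsf U\,(\mathit{cell}\land\neg x_i\land y_i)\big),\\
\mathit{pair}_i&=\mathsf F\Big(\mathit{blk}\land\mathit{eq}_i\land\mathsf X\big((\mathit{blk}\to\mathit{less}_i)\,\mathsf U\,(\mathit{blk}\land\mathit{eq}_i)\big)\Big),\\
\mathit{match}&=\mathit{cell}\land\mathsf F\,\mathit{chal}\land\bigwedge_{0\le j<m}\big(\mathsf X^ja\leftrightarrow\mathsf F(\mathit{chal}\land\mathsf X^ja)\big),\\
\mathit{copy}_i&=\mathsf G(\mathit{match}\to y_i)\lor\mathsf G(\mathit{match}\to\neg y_i).
\end{aligned}$$

At the beginning of a block, $\mathit{eq}_i$ and $\mathit{less}_i$ compare its input number with its output number. If the output number is constantly $y$, then $\mathit{pair}_i$ says that the input numbers contain a $y$-pair. The formula $\mathit{copy}_i$ says that, up to the challenge, the output bit at the challenged address never changes.

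The specification is

$$\varphi_m=\mathit{wf}\to\Big(\mathsf G(d\leftrightarrow d')\land\bigwedge_{i=1,2}\mathsf G\big((\mathit{req}_i\land\mathsf X\mathsf G\neg\mathit{req}_i)\to(\mathit{copy}_i\land\mathit{pair}_i)\big)\Big).$$

It has size $O(m)$.

A program with a buffer of $2^V$ blocks realizes $\varphi_m$. At each request, it chooses a number $y$ such that the $2^V$ input numbers from that block on contain a $y$-pair. It writes $y$ in every block until the next request on the same channel. It also copies $d$ to $d'$.

### The lower bound

Let $p$ be any program that realizes $\varphi_m$. Put $P=2^V-2$, and let $B=m2^m$ be the length of a block.

We fix all input propositions except $d$. The input is well formed and has no challenge. Requests occur every $P/2$ blocks, starting with the first block and alternating between the channels. The $P$ blocks from a request up to the next request on the same channel carry a pair-free sequence on that channel.

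We claim that $p$ does not complete its output for a request block while the next request on that channel is still unread. Suppose that it does so after some history, and let $y$ be its output number in the request block.

Finish the current input block as planned. Then continue with a well-formed input that has no further requests and no challenge. On the channel in question, use the input number $0$ forever if $y\ne0$, and $1$ forever if $y=0$. The input numbers from the request on then contain no $y$-pair.

Since $\mathit{pair}_i$ must hold, some later output number differs from $y$. The program writes this number after reading finitely many letters. Beyond those letters and beyond that block, insert a challenge at an address where the two numbers differ. On the modified input, $\mathit{copy}_i$ fails. This proves the claim.

Now consider a history of length $t\ge PB/2$. Choose $j\geq 0$ with

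$$(j+1)PB/2\le t<(j+2)PB/2.$$

There is a request at position $jPB/2+1$, and the next request on its channel has not been read. By the claim, the output is at least $(P/2-1)B$ letters behind the input. This quantity is at least $L=2\cdot2^V$.

Take two such histories with equal length and equal snapshots. The further outputs for the two values of the next data bit first differ on $d'$ at position $t+1$. Hence the two histories have completed the same number of output letters. Their pending data bits must appear in the same further output, so they agree. In particular, the histories agree in their last $L$ letters.

Lemma 2 applies, with $h_0$ of length $PB/2$ and with the two values of $d$ as the choices at each position. If $p$ has $n$ variables, we obtain

$$n\ge L-\log_2L-2\lambda-3.$$

For large $m$, this is at least $2^V=\exp_3(m)$. This completes the proof of Theorem 8. ∎

## 5 Conclusion

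We have answered the question of estimating the number of variables for structured reactive programs whose delay bound is not prescribed. No algorithm gives an estimate whose quality depends only on the optimum. For LTL, the best bound in terms of the number of subformulas is triply exponential. Thus the two parameters of the algorithm in [2] cannot be chosen independently. Even when one variable suffices, no computable delay bound guarantees a solution with a fixed larger number of variables.

The formulas of Theorem 3 are very large compared with the gap $N$. The theorem therefore leaves room for algorithms whose error grows with the size of the formula. It remains open whether such an error can be substantially smaller than the worst-case bound of Theorem 8.
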